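# How Inexact Can a Margin Be? Inner Products per Example in Extreme Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a multi-class support vector machine with an approximate margin leaves an error term that does not decay with the sample size. We ask whether a better algorithm can remove it. There are $C$ classes, and examples and class vectors lie in the unit ball. The learner sees each example only through its label, $k$ adaptively chosen inner products, and one copy blurred by Gaussian noise of covariance $I/k$. Random projections then give margins of accuracy $O(\varepsilon)$, where $\varepsilon=\sqrt{\log C/k}$. We prove that the resulting excess hinge loss is optimal up to a constant factor among all such learners. Moreover, there are distributions on which a linear classifier has hinge loss $0.01$ at margin $c\varepsilon$, while the learner misclassifies 99% of the examples. The lower bounds hold for large $C$, for $c^{-1}\log C\le k\le C^{1-\beta}$, in dimension at least $k/c$, and for up to $C^{c\min\{1/\varepsilon,\,C^c\}}$ examples. Here $\beta\in(0,1)$ is arbitrary and $c>0$ depends on $\beta$. No computational assumption is used.

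## 1 Introduction

In extreme classification, the expensive part of a training step is the search for the best wrong class. MEMOIR, due to Belyy and Sholokhov [1], performs this search approximately, by locality-sensitive hashing or by a walk on a graph. Theorem 2 of [1] bounds the resulting excess loss by a vanishing term plus a term of the order of the search error. The authors also suggest estimating the margin from sampled coordinates.

All these searches examine an example through a few inner products. It is not clear that their errors must carry over to the classifier. A learner has many examples, so it might cancel the bias statistically. On separable data, for instance, one inner product per example is enough (Section 2.1). We show that with a small fraction of outliers the bias cannot be cancelled, even from superpolynomially many examples.

We make three contributions, in the access model of Definition 1 and the parameter range (1).

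1. We construct distributions that require incompatible classifiers, yet are almost indistinguishable by $k$ adaptive inner products (Theorem 1).
2. We deduce that the optimal excess $\rho$-hinge loss has order $\min\{1,\rho^{-1}\sqrt{\log C/k}\}$ over a wide range of sample sizes. Order $\log C/\gamma^2$ inner products per example are necessary and sufficient to learn nearly separable data with margin $\gamma$ (Theorems 2 and 3).
3. We transfer the bounds to the Frobenius ball used in [1]. There they nearly match when $k$ is close to $C$ on a logarithmic scale (Corollary 4).

The closest earlier lower bounds concern learning from a few attributes per example [2, 3]. Bullins, Hazan and Koren [4] used indistinguishable distributions to prove a precision limit for the hinge loss in that model. Cesa-Bianchi, Shalev-Shwartz and Shamir [5] proved an impossibility result for one noisy copy with unknown noise. These results concern a single score, which one inner product reveals exactly, so they give no lower bound here. Lower bounds for compressing inner products [6] and for adaptive sensing [7] concern the recovery of individual values or vectors. They do not exclude averaging errors over a sample.

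On the positive side, it is known that random projection preserves margins [8], with a target dimension logarithmic in the number of classes [9]. Our upper bound is a routine form of this fact, and the new part is the lower bound. The other weakness of the bounds in [1], their linear dependence on $C$, has already been reduced to a logarithmic one [10, 11].

Section 2 gives the model and the results. The Appendix proves Theorem 1. Its main tool is an XOR-type lemma for adaptive linear measurements of a sum of codewords.

## 2 Multi-class Margin Classification

Let $\mathcal X$ be the unit ball of $\mathbb R^d$ and $\mathcal Y=\{1,\dots,C\}$. The margin of a score function $f:\mathcal X\times\mathcal Y\to\mathbb R$ is $m_f(x,y)=f(x,y)-\max_{y'\ne y}f(x,y')$. For a distribution $\mathcal D$, the risk and the $\rho$-hinge loss are
$$R_{\mathcal D}(f)=\mathbb P(m_f\le0),\qquad L_{\mathcal D,\rho}(f)=\mathbb E\,(1-m_f/\rho)_+ .$$
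Note that $R_{\mathcal D}\le L_{\mathcal D,\rho}$. A matrix $\mathbf W$ with rows $\omega_y$ stands for the function $\langle\omega_y,x\rangle$. As in the hashing analysis of [1], we compare against the set $\mathcal W$ of matrices with all $\|\omega_y\|\le1$.

**Definition 1.** *$k$-probe access* to an example $(x,y)$ provides

- the label $y$;
- a blurred copy $\tilde x=x+\zeta$, with independent $\zeta\sim\mathcal N(0,I/k)$;
- the exact values $\langle u,x\rangle$ for at most $k$ adaptively chosen vectors $u$, called probes.

A *$k$-probe learner* has such access to each of $n$ i.i.d. examples and outputs an arbitrary score function. It may be randomized, may interleave its probes across examples, and has unlimited time and memory. A *$k$-probe test* has such access to one example and outputs a bit.

The lower bounds involve a parameter $\beta\in(0,1)$ and a small constant $c>0$. They hold in the range
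$$C\ge1/c,\qquad c^{-1}\log C\le k\le C^{1-\beta},\qquad d\ge k/c. \tag{1}$$
We write
$$\varepsilon=\sqrt{\log C/k},\qquad n_*=C^{\,c\min\{1/\varepsilon,\;C^c\}} .$$
Thus $n_*$ is superpolynomial in $C$ whenever $k/\log C\to\infty$.

**Theorem 1.** *For all $\eta,\beta\in(0,1)$ there are an integer $M$ and a constant $c>0$ with the following property. Under (1), there exist distributions $\mathcal D_1,\dots,\mathcal D_M$ and matrices $\mathbf W_1,\dots,\mathbf W_M\in\mathcal W$ such that:*

*(i) $L_{\mathcal D_i,c\varepsilon}(\mathbf W_i)\le\eta$ for every $i$.*

*(ii) Every score function $f$ satisfies $\frac1M\sum_iR_{\mathcal D_i}(f)\ge1-\eta$, and $\frac1M\sum_iL_{\mathcal D_i,\rho}(f)\ge1$ for every $\rho>0$.*

*(iii) The acceptance probabilities of any $k$-probe test under $\mathcal D_i$ and $\mathcal D_j$ differ by at most $1/(C^2n_*)$.*

The proof is in the Appendix. Its idea is as follows. An example is a noisy sum of codewords, which typically belong to $M$ candidate classes, and the index $i$ decides which candidate is the label. A small fraction of the examples contain many more codewords. These outliers are arranged so that all statistics of fewer than $r$ codewords are independent of $i$, where $r$ is of order $\log n_*/\log C$. The main work is to show that $k$ adaptive probes are sensitive to a statistic of $r$ codewords only at the level $C^{-\Omega(r)}$.

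**Theorem 2.** *For all $\eta,\beta\in(0,1)$ there is $c>0$ such that, under (1), the output $f$ of every $k$-probe learner with $n\le n_*$ examples satisfies the following.*

*(a) For some distribution $\mathcal D$,*
$$\min_{\mathbf W\in\mathcal W}L_{\mathcal D,c\varepsilon}(\mathbf W)\le\eta\qquad\text{and}\qquad\mathbb E\,R_{\mathcal D}(f)\ge1-\eta .$$

*(b) For every $0<\rho\le\sqrt C$ there is a distribution $\mathcal D$ with*
$$\mathbb E\,L_{\mathcal D,\rho}(f)-\min_{\mathbf W\in\mathcal W}L_{\mathcal D,\rho}(\mathbf W)\ge c\min\{1,\varepsilon/\rho\}.$$

*Proof.* Apply Theorem 1 with $\eta/2$. Call its constant $c_1$ and put $\gamma=c_1\varepsilon$.

Change the law of the examples from $\mathcal D_i$ to $\mathcal D_j$ one example at a time. A test can simulate the other $n-1$ examples. So by (iii), the laws of the learner's whole view under $\mathcal D_i$ and $\mathcal D_j$ are within $C^{-2}$ in total variation. The $M$ laws therefore dominate a common measure of mass at least $1-M/C^2$. Integrating (ii) against this measure gives
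$$\frac1M\sum_i\mathbb E_iR_{\mathcal D_i}(f)\ge\Big(1-\frac M{C^2}\Big)\Big(1-\frac\eta2\Big),\qquad\frac1M\sum_i\mathbb E_iL_{\mathcal D_i,\rho}(f)\ge1-\frac M{C^2},$$
where $\mathbb E_i$ refers to training on $\mathcal D_i$.

For $\rho\le\gamma$, the matrix $(\rho/\gamma)\mathbf W_i$ has $\rho$-hinge loss at most $\eta/2$. This proves (a).

For $\rho\ge\gamma$, use $(1-v/\rho)_+\le1-\gamma/\rho+(\gamma/\rho)(1-v/\gamma)_+$. In both cases
$$\min_{\mathcal W}L_{\mathcal D_i,\rho}\le1-\tfrac12\min\{1,\gamma/\rho\}.$$
Since $\gamma/\rho\ge c_1/C$, the term $M/C^2$ is at most half of this gap for large $C$. This proves (b). ∎

**Margin approximation.** The score of a random class, a SimpleLSH hash bit [12], the check of a retrieved candidate, a visit to a graph node and a sampled coordinate each cost one probe. Definition 1 therefore covers every adaptive combination of the searches considered in [1], including searches that depend on the current weights.

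This also limits risk bounds computed from inexact margins. The classifier $\mathbf W_1$ has risk at most $\eta$ on $\mathcal D_1$ and at least $1-\eta$ on some $\mathcal D_j$. Consider an upper bound on its risk that is computed from $n\le n_*$ examples by $k$-probe access and is valid with probability $1-\delta$ for all distributions. On $\mathcal D_1$, this bound is at least $1-\eta$ with probability at least $1-\delta-C^{-2}$.

### 2.1 Multi-Class Support Vector Machines

Algorithms 1 and 2 of [1] use an example both in the search and in the update $\omega\leftarrow\omega\pm\eta_tx$. Suppose the update uses $\tilde x$ instead of $x$. Then one pass of either algorithm, with at most $k$ inner products per step, is a $k$-probe learner. The substitution preserves the mean of the stochastic subgradient. It multiplies the bound on its second moment by $1+d/k$, which is a constant for $d=\lceil k/c\rceil$. So no convergence analysis that tolerates this noise can beat Theorem 2(b).

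The theorem does not apply literally to updates with the exact $x$. A learner could read stored examples back from its weights.

A simple inexact margin method attains the lower bound.

> **Algorithm 1.** Start from $\mathbf W^1=0$ and put $\sigma=\sqrt{C/(2n(1+d/k))}$. For the $t$-th example $(x,y)$:
>
> 1. Probe $x$ with fresh $g_1,\dots,g_k\sim\mathcal N(0,I)$ and set $\hat x=\frac1k\sum_l\langle g_l,x\rangle g_l$.
> 2. Choose $j$ maximizing $\mathbb 1_{j\ne y}+\langle\omega_j,\hat x\rangle/\rho$.
> 3. Add $\sigma\tilde x$ to $\omega_y$, subtract it from $\omega_j$, and project onto $\mathcal W$ to get $\mathbf W^{t+1}$.
>
> Output $\bar{\mathbf W}=\frac1n\sum_{t\le n}\mathbf W^t$.

**Theorem 3.** *If $k\ge\log2C$, then for every $\mathcal D$ and $\rho>0$,*
$$\mathbb E\,L_{\mathcal D,\rho}(\bar{\mathbf W})-\min_{\mathcal W}L_{\mathcal D,\rho}\le\frac{10}\rho\sqrt{\frac{\log2C}k}+\frac1\rho\sqrt{\frac{2C(1+d/k)}n}.$$

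*Proof.* For $\|\omega\|,\|x\|\le1$, the variable $\langle\omega,g\rangle\langle g,x\rangle-\langle\omega,x\rangle$ is a centered Gaussian quadratic form whose matrix has Frobenius norm at most one. Its log-moment generating function is at most $2v^2$ for $|v|\le1/4$. Taking $v=\frac14\sqrt{\log(2C)/k}$ gives
$$\mathbb E\max_j|\langle\omega_j,\hat x-x\rangle|\le\frac{\log2C}{kv}+2v\le5\sqrt{\frac{\log2C}k}.$$

The hinge loss is the maximum over $j$ of the affine functions $\mathbb 1_{j\ne y}+\langle\omega_j-\omega_y,x\rangle/\rho$. The chosen function lies below the loss everywhere. At $\mathbf W^t$, it is within $\frac2\rho\max_j|\langle\omega_j,\hat x-x\rangle|$ of the loss.

Step 3 uses an unbiased estimate of its gradient, with second moment at most $G^2=2(1+d/k)/\rho^2$. Every comparator has $\|\mathbf W\|_F^2\le C$. So the expected average regret of projected gradient descent [13] on the chosen functions is at most $G\sqrt{C/n}$. Jensen's inequality finishes the proof. ∎

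Consequently, under (1), for $\rho\le\sqrt C$ and $Cd\le n\le n_*$, the minimax excess hinge loss of $k$-probe learners has order $\min\{1,\varepsilon/\rho\}$. The bound $1$ is attained by $\mathbf W=0$.

For classification, consider data with hinge loss at most $\eta$ at margin $\gamma$. With $O(\log C/(\eta\gamma)^2)$ probes, polynomially many examples give expected risk $2\eta$. With $k=c^2\log C/\gamma^2$ probes, in the range (1), the worst-case risk stays at least $1-\eta$ up to $n_*$ examples.

The outliers are necessary. Suppose some $\mathbf W\in\mathcal W$ has zero $\rho$-hinge loss. Draw $j\neq y$ uniformly, probe $\omega_y-\omega_j$, and take a gradient step on the hinge loss of this pair, using $\tilde x$. The multi-class loss is at most $C$ times the mean pairwise loss. Hence one probe gives expected risk at most $C\rho^{-1}\sqrt{2C(1+d)/n}$.

**$\ell_2$-regularization.** Theorem 1 of [1] concerns the ball $\mathcal W_\Omega=\{\|\mathbf W\|_F\le\Omega\}$.

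**Corollary 4.** *Assume (1), $n\le n_*$ and $\rho\le\Omega$. The minimax excess $\rho$-hinge loss of $k$-probe learners relative to $\mathcal W_\Omega$ lies between*
$$c\min\Big\{1,\frac\Omega\rho\sqrt{\frac{\log C}{Ck}}\Big\}\qquad\text{and}\qquad O\Big(\frac\Omega\rho\Big(\frac{\sqrt{\log C}}k+\sqrt{\frac d{kn}}\Big)\Big).$$

*Proof.* Since $\mathcal W_\Omega\supseteq(\Omega/\sqrt C)\mathcal W$, the lower bound is Theorem 2(b) at margin $\rho\sqrt C/\Omega$.

For the upper bound, run Algorithm 1 on $\mathcal W_\Omega$, with $\Omega^2$ in place of $C$ in the step size. Score the $\lfloor k/2\rfloor$ longest rows exactly, and use the remaining probes for $\hat x$. The other rows have norm $O(\Omega/\sqrt k)$, and the proof of Theorem 3 applies. ∎

When $k=\lfloor C^{1-\beta}\rfloor$, the two terms containing $\log C$ differ by a factor of order $C^{\beta/2}$, and $\beta$ may be arbitrarily small.

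## 3 Conclusion

For $k$-probe learners in the range (1), the error floor of inexact margin training belongs to the problem itself. Up to $n_*$ examples, no search structure, debiasing rule, surrogate loss or nonlinear output lowers it by more than a constant factor below that of random projections. The bound counts inner products with examples, so it says nothing about the time spent inside an index. We have not optimized the constants, and we do not know whether $n_*$ can be raised to $e^{\Omega(k)}$.

## Appendix

### A.1 Adaptive Measurements of a Sum of Codewords

Fix $K\ge1$ and put $\tau=1/(1000K)$ and $\kappa=\tau/100$. Throughout this subsection, $\alpha>0$ is sufficiently small in terms of $K$, and $H=\log(1/\alpha)$. The amplitude $a>0$ and the integer $r$ satisfy
$$a^2d=KH,\qquad1\le r\le\min\{\kappa/a,\ \alpha^{-1/1000}\}. \tag{2}$$
In particular, $r^2H\le\kappa^2d$ and $r\le d$.

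An *experiment* on a signal $\theta\in\mathbb R^d$ has finitely many steps. At step $t$ it chooses $u_t\in\mathbb R^d$ as a function of the earlier observations. It then observes $z_t=\langle u_t,\theta\rangle+N_t$, where the $N_t$ are independent standard normals. We require that always
$$A:=\sum_tu_tu_t^\top\preceq I,\qquad\operatorname{tr}A\le\kappa^2d. \tag{3}$$

The vector $g=\sum_tN_tu_t$ satisfies
$$\mathbb P(\|g\|>3\kappa\sqrt d)\le e^{-\kappa^2d}\le\alpha^r. \tag{4}$$
This follows by the method of mixtures (see [14]). For every fixed $w$ we have $\mathbb E\exp(\langle w,g\rangle-w^\top Aw/2)=1$. Averaging over $w\sim\mathcal N(0,I)$ gives
$$\mathbb E\big[\det(I+A)^{-1/2}\exp\big(g^\top(I+A)^{-1}g/2\big)\big]=1.$$
By (3), $\mathbb Ee^{\|g\|^2/4}\le e^{\kappa^2d/2}$, and Markov's inequality gives (4).

Let $\nu$ be the uniform measure on $\{\pm1\}^d$. A probability measure $\pi$ on this cube is *regular* if $|\pi(Q)-\nu(Q)|\le\alpha$ for every intersection $Q$ of at most $r+3$ half-spaces.

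**Lemma 5.** *Let $\pi$ be regular.*

*(a) If $\|w\|\sqrt{2H}\le v$, then $\pi\{\xi:\langle\xi,w\rangle>v\}\le2\alpha$.*

*(b) Let fixed vectors $u_t$ satisfy (3), and let $\sum_t\lambda_t^2\le r^2d$. Then*
$$\pi\Big\{\xi:\ \max_t\sum_{s\le t}\big(\langle u_s,\xi\rangle^2+2\lambda_s\langle u_s,\xi\rangle\big)>\tau d\Big\}\le\alpha^{1/2}.$$

*Proof.* (a) Hoeffding's inequality bounds the $\nu$-measure by $\alpha$, and regularity adds at most $\alpha$.

(b) Take independent $\xi\sim\pi$ and $g\sim\mathcal N(0,A)$. By (4) and (a), the event $\langle\xi,g\rangle>3\kappa\sqrt{2dH}$ has probability at most $3\alpha$. Given any $\xi$ with $\xi^\top A\xi>\tau d/2$, it has probability at least $\mathbb P(N_1>6\kappa\sqrt{H/\tau})\ge\alpha^{1/4}$. So such $\xi$ have measure at most $3\alpha^{3/4}$.

Any other $\xi$ in the set has $\langle\xi,w_t\rangle>\tau d/4$ for some $t$, where $w_t=\sum_{s\le t}\lambda_su_s$. Mark the steps at which $\lfloor64\sum_{s\le t}\lambda_s^2/(\tau^2d)\rfloor$ increases. There are at most $64r^2/\tau^2$ of them.

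Let $t'$ be the last marked step up to $t$, or $0$ if there is none. Since $A\preceq I$, we have $\|w_t-w_{t'}\|\le\tau\sqrt d/8$, and so $\langle\xi,w_{t'}\rangle>\tau d/8$. Also $\|w_{t'}\|\sqrt{2H}\le r\sqrt{2dH}\le\sqrt2\kappa d\le\tau d/8$, so (a) applies at each marked step. The total measure is at most $3\alpha^{3/4}+128r^2\alpha/\tau^2\le\alpha^{1/2}$. ∎

The next lemma says that an experiment is exponentially unlikely to locate many codewords. A direct change of measure fails, because the likelihood ratio becomes very large once a codeword has been found. We therefore move codewords into the reference measure as they become noticeable, much as coordinates are fixed in lifting theorems [15].

**Lemma 6.** *Let $q\le r$, and let $\xi_1,\dots,\xi_q$ be independent with regular laws $\pi_1,\dots,\pi_q$. Run an experiment on $\theta=a\sum_l\xi_l$. Let $B_l$ be a set determined by the transcript $z$ and by $\xi_1,\dots,\xi_{l-1}$, with $\pi_l(B_l)\le2\alpha$ always. Then*
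$$\mathbb P(\xi_l\in B_l\text{ for all }l)\le\alpha^{q/40}.$$

*Proof.* **Removal rule.** Put $X_{lt}=\langle u_t,\xi_l\rangle$, so that $\sum_tX_{lt}^2\le d$. Call $t$ a *checkpoint* of $l$ if $\lfloor r^2\sum_{s\le t}X_{ls}^2/(\tau^2d)\rfloor$ increases at $t$. Each index has at most $r^2/\tau^2$ checkpoints.

For the analysis we maintain a set $U$ of hidden indices, initially $[q]$. At step $t$, once $u_t$ is chosen, set $Y_t=\sum_{j\in U}X_{jt}$. While some $l\in U$ has a checkpoint at $t$ and satisfies
$$\sum_{s\le t}X_{ls}Y_s>\tau d, \tag{5}$$
remove the least such $l$ from $U$ and recompute $Y_t$. Let $U_t$ and $Y_t$ denote the final values at step $t$.

By the triangle inequality, $\sum_tY_t^2\le r^2d$. Fix $l$, and split the sum $\sum_{t:\,l\in U_t}X_{lt}Y_t$ at the last checkpoint that $l$ survives. The first part is at most $\tau d$ by the rule. The second is at most $(\tau\sqrt d/r)(r\sqrt d)=\tau d$ by Cauchy–Schwarz. Summing over $l$ gives
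$$\sum_tY_t^2\le2\tau qd. \tag{6}$$

**Change of measure.** The *pattern* of $(\xi,z)$ is the list $\Pi=((l_1,n_1),\dots,(l_p,n_p))$, where $l_i$ is the $i$-th index removed and is removed at its $n_i$-th checkpoint. There are at most $(1+r^3/\tau^2)^q$ patterns. Fix one. Let $F$ be the event that the pattern is $\Pi$ and $\xi_l\in B_l$ for all $l$.

Define a reference law $\mathbb P^\Pi$ of $(\xi,z)$ as follows. The $\xi_l$ keep their law. The index $l_i$ is removed as soon as $l_1,\dots,l_{i-1}$ have been removed and $l_i$ has had $n_i$ checkpoints. No other index is removed. The observation is
$$z_t=a\sum_{j\text{ removed by step }t}X_{jt}+N_t .$$

The removals at step $t$ are determined by $\xi$ and $z_1,\dots,z_{t-1}$. So the true law has density $\Lambda=\exp\sum_t(aY'_tN_t-a^2Y_t'^2/2)$ with respect to $\mathbb P^\Pi$, where $Y'_t$ is the hidden sum under this schedule. On $F$ the two schedules coincide, so $Y'=Y$.

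Now $\Lambda^2$ is a mean-one exponential martingale times $\exp(a^2\sum_tY_t'^2)$. By (6) and Cauchy–Schwarz,
$$\mathbb P(F)\le e^{a^2\tau qd}\,\mathbb P^\Pi(F)^{1/2}=\alpha^{-q/1000}\,\mathbb P^\Pi(F)^{1/2}. \tag{7}$$
We show next that $\mathbb P^\Pi(F)\le3^q\alpha^{q/16}$.

**The case $p\le q/2$.** Under $\mathbb P^\Pi$, the transcript is a function of the noise and of $\xi_{l_1},\dots,\xi_{l_p}$. Condition on these, and reveal the other $\xi_l$ in increasing order of $l$. Each falls in $B_l$ with conditional probability at most $2\alpha$. Hence $\mathbb P^\Pi(F)\le(2\alpha)^{q/2}$.

**The case $p>q/2$.** We decouple the conditions (5) by a random split. For $i\le p$, run the reference process with the same noise but with only the first $i-1$ entries of $\Pi$. Its vectors $u_s^i$ and hidden sets $U_s^i$ depend only on the noise and on $\xi_{l_1},\dots,\xi_{l_{i-1}}$. This run agrees with the full one up to the moment when $l_i$ is removed. So on $F$, condition (5) says that for some $t$,
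$$\sum_{s\le t}\langle u^i_s,\xi_{l_i}\rangle\sum_{j\in U_s^i}\langle u_s^i,\xi_j\rangle>\tau d. \tag{8}$$

For $J\subseteq[q]$, put $\lambda_s^{i,J}=\sum_{j\in U_s^i\setminus J}\langle u_s^i,\xi_j\rangle$. The triangle inequality gives $\sum_s(\lambda_s^{i,J})^2\le r^2d$. Say that $J$ *catches* $i$ if $l_i\in J$ and $\xi_{l_i}$ lies in the set of Lemma 5(b) for $u^i$ and $\lambda^{i,J}$.

Pair each $J\ni l_i$ with $J'=([q]\setminus J)\cup\{l_i\}$. The sums in Lemma 5(b) for $J$ and $J'$ average to the left side of (8), so one of the two sets catches $i$. A uniformly random $J$ therefore catches $i$ with probability at least $1/4$. Hence, on $F$, some $J$ catches a set $I$ of at least $q/8$ indices.

There are at most $3^q$ pairs $(J,I)$. Fix one. Condition on the noise and on all codewords except the $\xi_{l_i}$ with $i\in I$, and reveal these in increasing order of $i$. When $\xi_{l_i}$ is revealed, $u^i$ and $U^i$ are already determined. So is $\lambda^{i,J}$, since it sums only over indices outside $J$. By Lemma 5(b), each $i\in I$ is caught with conditional probability at most $\alpha^{1/2}$. This gives $\mathbb P^\Pi(F)\le3^q\alpha^{q/16}$.

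Summing (7) over all patterns bounds the probability in the lemma by
$$\big[\sqrt3\,(1+r^3/\tau^2)\,\alpha^{1/32-1/1000}\big]^q\le\alpha^{q/40},$$
because $r^3\le\alpha^{-3/1000}$. ∎

For $r=1$, the following lemma is an adaptive form of soft covering [16]: a random codeword looks like a uniform vector. We need the advantage to decay exponentially in $r$.

**Lemma 7.** *Let $\mu_1,\dots,\mu_r$ be regular. For an experiment and a function $\varphi(z)\in[0,1]$, put $\Phi(\theta)=\mathbb E_\theta\varphi$. Then*
$$\Big|\int\Phi\Big(a\sum_j\xi_j\Big)\prod_{j=1}^r(\mu_j-\nu)(d\xi_j)\Big|\le\alpha^{r/50}.$$

*Proof.* Put $h=\sum_tz_tu_t$. The law of the transcript under signal $\theta$ has density
$$\Lambda_\theta=\exp\big(\langle\theta,h\rangle-\theta^\top A\theta/2\big)$$
with respect to its law under signal $0$.

Any sum of at most $r$ vectors $a\xi_j$ has norm at most $\kappa\sqrt d$. Since $h=A\theta+\sum_tN_tu_t$, inequality (4) shows that transcripts with $\|h\|>4\kappa\sqrt d$ contribute at most $(2\alpha)^r$. It remains to bound
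$$\mathbb E_0\Big[\mathbb 1_{\|h\|\le4\kappa\sqrt d}\,\Big|\int\Lambda_{a\sum_j\xi_j}\prod_j(\mu_j-\nu)(d\xi_j)\Big|\Big]. \tag{9}$$

**Selection.** Fix such a transcript and put $h_0=h$. Given a tuple $\xi$, select indices one at a time. Let $j_p$ be the least unselected $j$ with $a\langle h_{p-1},\xi_j\rangle>H/2$, and put $h_p=h_{p-1}-aA\xi_{j_p}$. Stop when there is no such $j$. Always $\|h_p\|\le5\kappa\sqrt d$.

Split the integral according to the selected sequence $(j_1,\dots,j_q)$. There are at most $(r+1)^r$ sequences. Fix one, and fix the values of the selected vectors. The unselected vectors that produce this sequence form either the empty set or a product $\prod_jQ_j$. Each $Q_j$ is an intersection of at most $q+1\le r$ half-spaces, one of which is $\{a\langle h_q,\xi\rangle\le H/2\}$.

Write $\theta=\theta'+\theta''$ for the selected and unselected parts. With $g\sim\mathcal N(0,A)$,
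$$\Lambda_\theta=\Lambda_{\theta'}\,e^{\langle\theta'',h_q\rangle-\theta''^\top A\theta''/2}=\Lambda_{\theta'}\,\mathbb E_g\prod_{j\text{ unselected}}e^{a\langle h_q,\xi_j\rangle+\mathrm ia\langle g,\xi_j\rangle}.$$

**Unselected vectors.** For fixed $g$ the integral over $\prod_jQ_j$ factorizes. Consider one factor. Put $v=a\langle h_q,\xi\rangle$, $v'=a\langle g,\xi\rangle$ and $T=a\|g\|\sqrt{2H}$. On $Q_j$ the integrand has modulus at most $\alpha^{-1/2}$. By Lemma 5(a), the region $|v'|>T$ contributes at most $8\alpha^{1/2}$. On the rest of $Q_j$,
$$e^{v+\mathrm iv'}=\Big(\int_{-\infty}^{H/2}e^t\,\mathbb 1_{v\ge t}\,dt\Big)\Big(e^{-\mathrm iT}+\mathrm i\int_{-T}^Te^{\mathrm it}\,\mathbb 1_{v'\ge t}\,dt\Big).$$
So the integrand is a combination of indicators of intersections of at most $r+3$ half-spaces, with total weight $\alpha^{-1/2}(1+2T)$. By regularity, the whole factor has modulus at most $\alpha^{1/2}(9+2T)$.

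Since $A\preceq I$ and $r\le d$, we have $\mathbb E\|g\|^{2r}\le(3d)^r$. Thus $T$ has $L^r$-norm at most $\sqrt{6K}H$. After averaging over $g$, the unselected vectors contribute at most
$$\big[\alpha^{1/2}(9+2\sqrt{6K}H)\big]^{r-q}\le\alpha^{(r-q)/4}.$$
This bound is uniform in the transcript and in the selected values.

**Selected vectors.** Bound $|\mu_j-\nu|$ by $\mu_j+\nu$, which gives $2^q$ products of regular measures. Let $B_p=\{\xi:a\langle h_{p-1},\xi\rangle>H/2\}$ if $\|h\|\le4\kappa\sqrt d$, and $B_p=\emptyset$ otherwise. Since $5\kappa\sqrt{2K}\le1/2$, Lemma 5(a) shows that $B_p$ has measure at most $2\alpha$ under any regular law.

For each of the $2^q$ products, $\mathbb E_0\int\Lambda_{\theta'}\prod_p\mathbb 1_{\xi_{j_p}\in B_p}$ is the probability that all $\xi_{j_p}\in B_p$ when the experiment is run on $\theta'$. By Lemma 6, it is at most $\alpha^{q/40}$.

Therefore (9) is at most $(2(r+1)\alpha^{1/40})^r$. Adding $(2\alpha)^r$ and using $r\le\alpha^{-1/1000}$ proves the lemma. ∎

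### A.2 Proof of Theorem 1

The outliers come from interpolation at squares, as in Špalek's dual polynomial for OR [17]. We read the dual polynomial as a pair of distributions, following [18].

**Lemma 8.** *Let $\Gamma\ge4$ and $r\ge1$ be integers, and let $s=\Gamma r^2$. There are permutation-invariant laws $\mathsf P^0,\mathsf P^1$ on $\{0,1\}^s$ with equal moments up to degree $r$, such that under $\mathsf P^e$ the Hamming weight equals $e$ with probability at least $1-4/\Gamma$.*

*Proof.* Lagrange interpolation gives $p(1)=\sum_{j=0}^rw_jp(\Gamma j^2)$ for all polynomials $p$ of degree at most $r$. Here $w_0>0$, and for $j\ge1$,
$$|w_j|\le\frac1{\Gamma j^2}\prod_{1\le l\le r,\ l\ne j}\frac{l^2}{|l^2-j^2|}=\frac1{\Gamma j^2}\cdot\frac{2(r!)^2}{(r-j)!\,(r+j)!}\le\frac2{\Gamma j^2}.$$
So $\sum_{j\ge1}|w_j|\le4/\Gamma$. Move the terms with $w_j<0$ to the left side. The two sides are now positive measures of equal mass, at least one. Normalize them, draw a weight from each, and take a uniform vector of that weight. Given the weight, the mean of a monomial of degree at most $r$ is a polynomial of degree at most $r$ in the weight. Hence the moments agree. ∎

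**Parameters.** Choose $M$ so large that, with $\ell=\lceil\log_2M\rceil+1$, we have $6(4\ell+13)/M\le\eta/2$. Put $\Gamma=4M^3$ and $K=1024(\ell+2)^2/\beta$, and take $\kappa$ from Section A.1. It suffices to treat $d=\lceil2k/\kappa^2\rceil$, since further coordinates can be set to zero. Let
$$\alpha=C^{-\beta/4},\qquad a=\sqrt{\frac{KH}d},\qquad r=\Big\lfloor\min\Big\{\frac\kappa{aM\sqrt\Gamma},\ \alpha^{-1/1000}\Big\}\Big\rfloor,\qquad\gamma=\frac a{8(\ell+2)} .$$
Both $a$ and $\gamma$ equal $\varepsilon$ up to factors depending only on $\eta$ and $\beta$. Taking $c$ small in (1) makes $C$ as large as needed and ensures $r\ge1600/\beta$. In particular, (2) holds. Put $s=\Gamma r^2$ and $S=M(M-1)s$. Then $a^2(S+1)\le1$.

**Classes.** A *type* is a vector $\mathbf t\in\{1,\dots,\ell+2\}^M$. Each type has $s$ *slots*. Each slot has its own $C'=\lfloor C/((\ell+2)^Ms)\rfloor\ge C^{1-\beta/100}$ classes. Leftover classes are unused. Each used class $j$ receives an independent codeword $v_j\sim\nu$. The *law of a slot* is the empirical measure of its codewords.

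**Examples.** For $i\le M$, define a distribution $P_i$ as follows.

1. Draw $\mathbf t$ with independent coordinates, where $\mathbb P(t_l=v)\propto2^v$ on $\{2,\dots,\ell+1\}$. Draw $y$ uniformly from the classes of type $\mathbf t$.
2. The $M(M-1)$ types $\mathbf t+e_j-e_l$ with $j\ne l$ are distinct and differ from $\mathbf t$. Independently for each, assign bits to its slots, using $\mathsf P^1$ if $l=i$ and $\mathsf P^0$ otherwise.
3. For each of these $S$ slots, draw a vector $\xi$. If the bit is $1$, take the codeword of a uniform class of the slot. If the bit is $0$, take a fresh sample from $\nu$.
4. Put $X=Z+av_y+a\sum\xi$, with $Z\sim\mathcal N(0,I)$. Set $x=X/(4\sqrt d)$ if this vector lies in $\mathcal X$. Otherwise *truncate* it to $x=0$.

Call $y$ and the classes drawn in step 3 *present*. They are distinct. Call the example *ideal* if every draw from $\mathsf P^e$ has weight $e$. This event has probability at least $1-1/M$, and its probability does not depend on $i$ or $\mathbf t$.

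**Fixing the codewords.** Intersections of $r+3$ half-spaces cut at most $(C'+1)^{(d+1)(r+3)}$ subsets from $C'$ points. By the Vapnik–Chervonenkis inequality [19, Theorem 12.5], the law of a slot fails to be regular with probability at most
$$8(C'+1)^{(d+1)(r+3)}e^{-C'\alpha^2/32}.$$
Here $C'\alpha^2\ge C^{1-0.51\beta}$, while $(d+1)(r+3)\log(C'+1)\le C^{1-0.99\beta}$. So all slots are regular with probability $1-o(1)$.

Next condition on the present classes, leaving the codewords random. The coordinates of $X$ are then independent and sub-Gaussian with variance proxy $1+a^2(S+1)\le2$. Hence $\mathbb Ee^{\|X\|^2/8}\le2^{d/2}$, and truncation has probability at most $e^{-d}$.

Likewise, $\langle v_j,X\rangle-ad\,\mathbb 1_{j\text{ present}}$ is sub-Gaussian with proxy $2d$. By the choice of $K$, with probability at least $1-2C^{-3}$,
$$\Big|\frac{\langle v_j,X\rangle}{ad}-\mathbb 1_{j\text{ present}}\Big|\le\frac1{4(\ell+2)}\quad\text{for all used }j. \tag{10}$$

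By Markov's inequality, we can fix the codewords so that all slots are regular and, under every $P_i$,

- truncation has probability at most $4Me^{-d}\le4M\alpha^r$;
- (10) fails with probability at most $8MC^{-3}$.

Call an example *clean* if it is not truncated and (10) holds. An example is clean with probability at least $1-C^{-2}$.

**The classifiers.** For a class $j$ of type $\mathbf t'$, let row $j$ of $\mathbf W_i$ be $t'_iv_j/((\ell+2)\sqrt d)$. Unused classes get zero rows. Then $\mathbf W_i\in\mathcal W$. On a clean example, the score of $j$ is within $\gamma/2$ of $2\gamma t'_i\mathbb 1_{j\text{ present}}$.

On an ideal example from $P_i$, the present classes other than $y$ have types $\mathbf t+e_j-e_i$, whose $i$-th coordinate is $t_i-1$. If the example is also clean, the margin of $\mathbf W_i$ is therefore at least $\gamma$.

Let $G(x)$ be the largest $\gamma$-hinge loss at $x$, over all labels and all $\mathbf W_i$. On clean examples $G\le4\ell+13$, and always $G\le1+2/\gamma\le C$. So for any random weight $w\in[0,1]$, under any $P_j$,
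$$\mathbb E[wG]\le(4\ell+13)\,\mathbb Ew+1/C. \tag{11}$$
In particular, $L_{P_i,\gamma}(\mathbf W_i)\le(4\ell+13)/M+2/C$.

**The label is unpredictable under the mixture.** Let $\bar P=\frac1M\sum_iP_i$ and $p(x)=\max_y\bar P(y\mid x)$. We claim that $\mathbb E_{\bar P}\,p\le5/M$.

Draw $i$ uniformly, condition on the example being ideal, and put $\mathbf b=\mathbf t-e_i$. The present classes $y_1,\dots,y_M$ are independent and uniform in the types $\mathbf b+e_1,\dots,\mathbf b+e_M$, and the label is $y_i$. Given $\mathbf b$, the law of $(y_1,\dots,y_M,x)$ does not depend on $i$.

The probability of a type in step 1 depends only on the sum of its coordinates. So given $\mathbf b$, the index $i$ is uniform on
$$V=\{j:\mathbf b+e_j\in\{2,\dots,\ell+1\}^M\}.$$
Any predictor is thus correct with conditional probability at most $\mathbb E[1/|V|]$.

We have $\mathbb P(t_i=2)=1/(2^\ell-1)\le1/M$. If $t_i\ge3$, then $|V|-1$ counts the $j\ne i$ with $t_j\le\ell$. This count is binomial with $M-1$ trials and success probability at least $1/3$, so $\mathbb E[1/|V|\mid t_i\ge3]\le3/M$. Adding $1/M$ for non-ideal examples proves the claim.

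**Properties (i) and (ii).** Let $E$ be the measure with $x$-marginal $(2p(x)-1)_+\bar P(dx)$ that labels $x$ with the least class other than its majority class. Its mass $|E|$ is at most $5/M$. Define
$$\mathcal D_i=(P_i+E)/(1+|E|).$$

By (11), $L_{\mathcal D_i,\gamma}(\mathbf W_i)\le6(4\ell+13)/M+3/C\le\eta$. Multiplying $\mathbf W_i$ by $c\varepsilon/\gamma\le1$ gives (i).

Under $\bar P+E$, the largest weight of a label at $x$ is still $p(x)$, and the total weight is $\max\{1,2p(x)\}$. So every classifier has accuracy at most $5/M\le\eta$ under $\frac1M\sum_i\mathcal D_i$. Moreover, no label has conditional probability above $1/2$.

At any $x$, a top-scoring label has some margin $v\ge0$, and all other labels have margin at most $-v$. The conditional mean of the margin is therefore at most zero, and the conditional hinge loss is at least one. This proves (ii).

**Probes form an experiment.** Consider a $k$-probe test applied to $x=(\theta_0+\theta+Z)/(4\sqrt d)$, with the label, the shift $\theta_0$ and the test's own randomness fixed. We show that it can be simulated by an experiment on $\theta$. The known shift can be added by the simulator, so take $\theta_0=0$. We may also assume that the probes are orthonormal.

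After rescaling, the blurred copy is $\tilde X=\theta+Z+\sqrt{16d/k}\,Z_1$, with $Z_1$ standard normal. Put $\varrho=(1+16d/k)^{-1}$. Observing $\tilde X$ amounts to $d$ steps with vectors $\sqrt\varrho\,e_1,\dots,\sqrt\varrho\,e_d$. Moreover,
$$\theta+Z=\varrho\tilde X+(1-\varrho)\theta+\sqrt{1-\varrho}\,Z_2,$$
where $Z_2$ is standard normal and independent of $\tilde X$. So a probe along a unit vector $u$, orthogonal to the earlier probes, amounts to a step with vector $\sqrt{1-\varrho}\,u$.

The resulting matrix is $A=\varrho I+(1-\varrho)P$, where $P$ is an orthogonal projection of rank at most $k$. Thus $A\preceq I$ and $\operatorname{tr}A\le2k\le\kappa^2d$, which is (3).

**Property (iii).** The measure $E$ is common to all $\mathcal D_i$, so it suffices to compare $P_i$ with $P_{i'}$. Ignoring truncation changes the difference of acceptance probabilities by at most $8M\alpha^r$. The label has the same law in both cases, so we fix it. This also fixes the $S$ slots. Call their laws $\mu_1,\dots,\mu_S$ and put $\Delta_j=\mu_j-\nu$.

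Given the bits $b$, the slot vectors have law $\bigotimes_j(\nu+b_j\Delta_j)$. Expand this product, and group the terms with at least $r$ factors $\Delta_j$ according to the first $r$ such indices. With $b^J=\prod_{j\in J}b_j$, the law becomes
$$\sum_{|J|<r}b^J\bigotimes_{j\in J}\Delta_j\otimes\bigotimes_{j\notin J}\nu\;+\;\sum_{|J|=r}b^J\bigotimes_{j\in J}\Delta_j\otimes\pi_{J,b}.$$
Here $\pi_{J,b}$ is a probability measure on the slots outside $J$. Its factors are $\nu$ for $j<\max J$, and $\nu+b_j\Delta_j$ for $j>\max J$.

By Lemma 8 and independence across types, the first sum has the same expectation under $P_i$ and $P_{i'}$. In a term of the second sum, fix the vectors outside $J$ and absorb them, together with $av_y$, into the shift $\theta_0$. Lemma 7 then bounds the term's contribution to the acceptance probability by $\alpha^{r/50}$.

Since $S\le M^2\Gamma\alpha^{-1/500}$, the two acceptance probabilities differ by at most
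$$2S^r\alpha^{r/50}+8M\alpha^r\le\alpha^{r/100}=C^{-\beta r/400}\le C^{-2}\,C^{-\beta r/800}.$$
Finally, $\beta r/800\ge c\min\{1/\varepsilon,C^c\}$ for small $c$. This proves (iii) and completes the proof of Theorem 1. ∎
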